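\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\G}{\mathcal G}
\newcommand{\Pind}{\mathcal P_{\rm ind}}
\newcommand{\Plin}{\mathcal P_{\rm lin}}
\newcommand{\I}{\mathbf 1}
\newcommand{\eps}{\varepsilon}

\title{Marginal Mean Regression for Recurrent Events with Event-Dependent Dropout and No Censoring Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent Regression models for the marginal mean of recurrent events leave the dependence between events unspecified, but their usual estimators require independent censoring. Intensity models permit dropout that depends on earlier events, but specify the dependence. We ask when one estimator can be uniformly consistent in both situations if censoring is not modeled and may depend arbitrarily on covariates. We work in transformation models with $d$ continuous, time-fixed covariates, under boundedness and positivity conditions. For a given event process with a positive, continuous and square-integrable intensity, such an estimator of the marginal mean exists if and only if the intensity is linear in the past events. With a terminal event, under the same regularity, none exists unless both intensities are free of the recurrence history. We then let the linear intensity be unknown, with a kernel that has bounded $p$-variation in the time of the earlier event and $r$ bounded derivatives in the covariates. With $\gamma=1/(p+d/r)$, the minimax exponents are $\min(1/2,\gamma)$ for the cumulative baseline and $\min\{1/2,1/(3-2\gamma)\}$ for the regression coefficients. An explicit estimator attains both, and is root-$n$ consistent when $p+d/r<2$.
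\end{abstract}

\section{Introduction}

Patients in clinical studies often leave because of the events that the study is counting. A patient with repeated exacerbations may withdraw consent, or the protocol may remove patients after a second episode. The remaining subjects then no longer represent the cohort, and their event rate need not equal the marginal rate.

The two standard analyses respond differently. Marginal methods (Lawless and Nadeau, 1995; Lin et al., 2000; Ghosh and Lin, 2002) model only the expected number of events. Bellach and Kosorok (2026) extend them to transformation models by a pseudo-likelihood that is linear in the counting process. Linearity makes the dependence between events irrelevant for consistency, provided that censoring is independent. Intensity and frailty models allow dropout to depend on the observed history, provided that the dependence is correctly specified. Bellach and Kosorok propose adding a frailty term as future work. This raises the question of which dependence models can be added to a marginal analysis so that it gains the second guarantee and keeps the first.

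One established remedy is to model dropout and use inverse probability weights, possibly with augmentation (Miloslavsky et al., 2004; Cook et al., 2009). Cook et al.\ also study multistate estimators. The recent augmented estimators of Baer et al.\ (2023) and Cortese and Scheike (2026) require an estimate of the censoring distribution, and assume that censoring does not depend on the recurrence history. For longitudinal data it is known that linear conditional means can replace a dropout model (Liang and Zeger, 1986; Diggle et al., 2007; Aalen and Gunnes, 2010). These results give sufficient conditions for particular procedures. The classical converse of Gourieroux et al.\ (1984) concerns pseudo-likelihoods for complete data.

We give an answer that covers all estimators. Suppose that censoring may depend on a continuous covariate in an unspecified way. For a process with a regular intensity, in the sense of Section~\ref{sec:char}, uniform consistency in both situations is possible exactly when the intensity is linear in the past events, as in Hawkes (1971). Gamma frailty has this property and log-normal frailty does not. With a terminal event, any regular dependence on the recurrence history makes the combination impossible. For unknown linear intensities that satisfy boundedness, positivity and smoothness conditions, we find the minimax exponents. Dropout may then depend on a history of unbounded dimension, and the root-$n$ rate can still be attained.

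Several tools are borrowed. The random assignment of laws to small covariate cells follows Robins and Ritov (1997). Mixture lower bounds for missing-data functionals are developed by Robins et al.\ (2009), and priors with matching moments by Lepski et al.\ (1999). Aronow and Lopatto (2026) show how a rough design changes the minimax rate for a related functional. Our estimator uses sample splitting with undersmoothing, as in Newey and Robins (2018).

Section~\ref{sec:model} introduces the two types of censoring. Section~\ref{sec:char} gives the characterization, and Section~\ref{sec:reg} the estimator and the minimax rates. The model conditions and all proofs are in the Appendix.

\section{Transformation Models with Two Types of Censoring}\label{sec:model}

Let $N^*(t)$ count the recurrences up to time $t\le\tau$, and let $Z\in[0,1]^d$, $d\ge1$, be a time-fixed covariate with a density. We use the transformation model of Zeng and Lin (2006) for the marginal mean, as do Bellach and Kosorok (2026):
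\begin{equation}\label{eq:model}
\mu(t\mid z)=E\{N^*(t)\mid Z=z\}=\G\{e^{\beta^\top z}\Lambda(t)\}.
\end{equation}
The link $\G$ is known, smooth and increasing, and the cumulative baseline $\Lambda$ is unspecified. Box--Cox and logarithmic links are included, and $\G(x)=x$ gives the proportional means model. Write $\lambda(t\mid z)$ for the derivative of $\mu(t\mid z)$ in $t$. With censoring time $C\le\tau$, put $N(t)=N^*(t\wedge C)$ and $Y(t)=\I(C\ge t)$. We observe $n$ independent copies of $(Z,C,N)$.

Under \emph{independent censoring}, $C$ and $N^*$ are independent given $Z$. We denote this family by $\Pind$; it is defined by conditions M1) and M2) of Section~\ref{sec:cond}, whose bounds involve a constant $K$. The censoring distribution and the dependence between events may vary with $Z$ in any measurable way. A terminal event may stop $N^*$, as long as $C$ remains observable. This is the setting of cure events or administrative censoring, in which the pseudo-likelihood of Bellach and Kosorok needs no weights.

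Under \emph{event-dependent dropout}, $C$ is a stopping time of a filtration that contains $Z$ at time zero and in which the events have the same intensity as given $Z$ and their own past. Thus dropout may depend on the covariates and on all earlier events, but carries no further information about future events. We call the intensity \emph{linear} if
\begin{equation}\label{eq:lin}
\alpha(t)=a(t,Z)+\int_0^{t-}\kappa(t,s,Z)\,dN^*(s).
\end{equation}
Taking expectations gives
\begin{equation}\label{eq:a}
a(t,z)=\lambda(t\mid z)-\int_0^t\kappa(t,s,z)\lambda(s\mid z)\,ds,
\end{equation}
so the kernel $\kappa$ is the only additional parameter. A Poisson process has $\kappa=0$. A gamma frailty with mean one and variance $\vartheta$ gives $\kappa(t,s,z)=\vartheta\lambda(t\mid z)/\{1+\vartheta\mu(t\mid z)\}$. A kernel that decreases in $t-s$ describes a period of raised risk after each event.

Let $M^*(t)=N^*(t)-\mu(t\mid Z)$. Linear intensities are useful because of the identity
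\begin{equation}\label{eq:ee}
E\left[Y(t)\left\{dM^*(t)-\int_0^{t-}\kappa(t,s,Z)\,dM^*(s)\,dt\right\}\,\Big|\,Z\right]=0.
\end{equation}
Under independent censoring it holds for every bounded kernel. Under event-dependent dropout and \eqref{eq:lin} it holds for the true kernel. This is the continuous-time form of the argument for longitudinal data cited above.

\section{Consistency under Both Types of Censoring}\label{sec:char}

\subsection{Recurrent Events}

We first add a single, completely known event process to $\Pind$. A law $Q$ of $N^*$ is \emph{regular} if, for each $k\ge0$, its intensity $\alpha(t\mid t_1,\ldots,t_k)$ is positive and continuous on $\{0\le t_1\le\cdots\le t_k\le t\le\tau\}$, and $\sup_tE_Q\{\alpha(t)^2\}<\infty$. Let $\mathcal D(Q)$ consist of the distributions in which $Z$ is uniform, $N^*$ has law $Q$ independently of $Z$, and dropout is event-dependent with $P(C=\tau\mid Z,N^*)\ge1/3$. These distributions satisfy \eqref{eq:model} with $\beta=0$.

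\begin{theorem}\label{thm:char}
Let $Q$ be regular, and let the constant $K$ in the definition of $\Pind$ be sufficiently large, depending on $Q$.
\begin{enumerate}
\item[(a)] If the intensity of $Q$ is linear, then for each $t\in(0,\tau]$ there are estimators with $E_P|\widehat\Lambda_n(t)-\Lambda(t)|\to0$ uniformly over $P\in\Pind\cup\mathcal D(Q)$.
\item[(b)] If it is not linear, then there are $t_0\in(0,\tau]$ and $\eps_0>0$ such that, for every $n$ and every estimator,
\[
\sup_{P\in\Pind\cup\mathcal D(Q)}P\{|\widehat\Lambda_n(t_0)-\Lambda(t_0)|\ge\eps_0\}\ge1/2 .
\]
\end{enumerate}
\end{theorem}

For part (b) we construct a dropout rule under which those who leave and those who stay have the same mean past, but different mean futures. The observed data then look like independently censored data with another marginal mean. If independent censoring is weakened to $E\{N^*(t)\mid Z,C\}=\mu(t\mid Z)$, the same construction shows that the mean is not identified.

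Consider a mixed Poisson process with a positive continuous baseline rate and a positive frailty $\xi$ whose moments are all finite. Its law is regular. At $t=0$, its intensity after $k$ events is proportional to $E(\xi^{k+1})/E(\xi^k)$. If this ratio is affine in $k$, then $\xi$ has the moments, and hence the law, of a gamma variable or a constant; compare Johnson (1957). Part (b) therefore applies to every other such frailty, including the log-normal and inverse Gaussian.

\subsection{Recurrent and Terminal Events}

Now let a terminal event at time $D$ be recorded, with no recurrences afterwards. Before $D$, recurrences have intensity $\alpha_1(t\mid t_1,\ldots,t_k)$ and the terminal event has intensity $\alpha_2(t\mid t_1,\ldots,t_k)$. A law $Q$ of $(N^*,D)$ is regular if both intensities satisfy the conditions above, and $\mathcal D(Q)$ is defined with $(N^*,D)$ in place of $N^*$.

Let $\Pind^\dagger$ consist of the distributions that satisfy M1) and M2), in which $C$ is independent of $(N^*,D)$ given $Z$, and in which neither $E\{N^*(t)\mid Z\}$ nor $P(D>t\mid Z)$ depends on $Z$. A lower bound for this family remains valid when the analyst also has a correct regression model for mortality with an unspecified baseline.

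\begin{theorem}\label{thm:term}
Let $Q$ be a regular law of $(N^*,D)$ for which $\alpha_1$ or $\alpha_2$ depends on the recurrence history. For sufficiently large $K$, the conclusion of Theorem~\ref{thm:char}(b) holds over $\Pind^\dagger\cup\mathcal D(Q)$, whether or not $C$ is observed after the terminal event.
\end{theorem}

If both intensities are free of the history, then in both families the event rates among living, uncensored subjects equal those among all living subjects. The Aalen--Johansen type estimator of Cook and Lawless (1997) and Ghosh and Lin (2000) then has the correct limit in both; compare Datta and Satten (2001). By Theorem~\ref{thm:term}, no estimator can be uniformly consistent for even one further regular law. In particular, a shared gamma frailty is no longer an exception once it also acts on a terminal event.

\section{Semiparametric Regression with an Unknown Linear Intensity}\label{sec:reg}

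Fix $p\ge1$ and an integer $r\ge1$, and put
\[
\gamma=\frac1{p+d/r}.
\]
Let $\Plin$ be the family defined by M1), M3) and M4). It has event-dependent dropout and a linear intensity whose unknown kernel has bounded $p$-variation in $s$ and $r$ bounded derivatives in $z$. No smoothness in $t$ is assumed, and none is assumed for the dropout mechanism. H\"older continuity of order $1/p$ implies bounded $p$-variation, and jumps are also allowed.

Positivity is required only for subjects with at most one event. The family thus includes studies that withdraw every subject at the second event, where inverse probability weighting is not available.

\subsection{Estimation}\label{sec:est}

Choose a horizon $T\in[n^{-1/3},\tau]$ and an integer $q\ge r+pr+d$. Put
\[
\bar n=nT/\log^2n,\qquad m=\lfloor\bar n^{p\gamma}\rfloor,\qquad h=1/\lfloor\bar n^{\gamma/r}\rfloor,\qquad \Delta=T/m .
\]
Divide $(0,T]$ into bins $I_j=((j-1)\Delta,j\Delta]$, divide $[0,1]^d$ into cubes of side $h$, and split the sample into two halves. We write $N(I_j)$ and $\mu(I_j\mid z)$ for increments over a bin. At time $t$, sums over $j$ run over the completed bins, $j\Delta<t$.

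The calculation is done separately in each cube. For a set $S$ of subjects in the cube, the least squares weight of degree $k$ for subject $i\in S$ at the point $z$ is
\[
\pi(z)^\top\Big\{\sum_{l\in S}\pi(Z_l)\pi(Z_l)^\top\Big\}^{-1}\pi(Z_i).
\]
Here $\pi$ lists the monomials of degree at most $k$, after the cube is rescaled to $[0,1]^d$. These weights reproduce polynomials of degree at most $k$. They are set to zero for $i\notin S$, or if the Gram matrix in braces is singular. We use three types of risk set:
\begin{itemize}
\item $S_0(t)$ contains the subjects in the first half with $Y_i(t)=1$ and no event before $t$;
\item $S_j(t)$ contains those in the first half with $Y_i(t)=1$ and exactly one event before $t$, which lies in $I_j$;
\item $R(t)$ contains all subjects in the second half with $Y_i(t)=1$.
\end{itemize}
Let $u_{0i}(t,z)$ and $u_{ji}(t,z)$ be the weights of degree $q-1$ for $S_0(t)$ and $S_j(t)$. Let $w_i(t,z)$ be the weights of degree $2q-2$ for $R(t)$.

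The cumulative effect of an event in $I_j$ is estimated by a difference of two Nelson--Aalen type estimators. Set $\widehat A_j(t,z)=0$ for $t\le j\Delta$, and afterwards
\begin{equation}\label{eq:Ahat}
d\widehat A_j(t,z)=\sum_i\{u_{ji}(t,z)-u_{0i}(t,z)\}\,dN_i(t).
\end{equation}
Under arbitrary dependence these estimates may be unstable, so we apply a \emph{stability rule}. Divide $(0,T]$ into $L$ equal intervals, where $L$ is a fixed constant. If for some $j$ and some $z$ in the cube the total variation of $\widehat A_j(\cdot,z)$ on one of these intervals exceeds $1/2$, set all $\widehat A_j$ in that cube to zero.

The empirical version of \eqref{eq:ee} is the recursion, started at $\widehat\mu(0\mid z)=0$,
\begin{equation}\label{eq:muhat}
d\widehat\mu(t\mid z)=\sum_iw_i(t,z)\Big\{dN_i(t)-\sum_jN_i(I_j)\,d\widehat A_j(t,Z_i)\Big\}+\sum_j\widehat\mu(I_j\mid z)\,d\widehat A_j(t,z).
\end{equation}
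It takes the event rate among those still under observation, removes the effect of their own past, and inserts the effect of the estimated past of the full cohort.

Finally, with $\tilde z=(1,z^\top)^\top$, let $(\widehat x,\widehat\beta_T)$ minimize
\begin{equation}\label{eq:md}
\Big\|\int_{[0,1]^d}\tilde z\,\big\{\widehat\mu(T\mid z)-\G(Te^{x+b^\top z})\big\}\,dz\Big\|
\end{equation}
over $|x|\le\log K$ and $\|b\|\le K$, and put $\widehat\Lambda(T)=Te^{\widehat x}$.

\subsection{Asymptotic Properties and Minimax Rates}

\begin{theorem}\label{thm:upper}
There are constants $L$, $c_0$ and $n_0$, depending only on $K,\tau,\G,d,p,r$ and $q$, such that for $n\ge n_0$ and $n^{-1/3}\le T\le\tau$,
\[
\sup_{P\in\Pind\cup\Plin}E_P\left\{\|\widehat\beta_T-\beta\|+\frac{|\widehat\Lambda(T)-\Lambda(T)|}{T}\right\}\le c_0\left\{\frac1{\sqrt{nT}}+T\left(\frac{\log^2n}{nT}\right)^{\gamma}\right\}.
\]
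\end{theorem}

The estimator does not need to know which family generated the data. Let $\mathcal R_n(\Lambda)$ and $\mathcal R_n(\beta)$ denote the minimax expected absolute errors for $\Lambda(\tau)$ and $\beta$ over $\Pind\cup\Plin$.

\begin{theorem}\label{thm:minimax}
Let $K$ be sufficiently large, depending on $\tau$ and $\G$. Then
\[
\mathcal R_n(\Lambda)=n^{-\min(1/2,\,\gamma)+o(1)},\qquad
\mathcal R_n(\beta)=n^{-\min\{1/2,\,1/(3-2\gamma)\}+o(1)} .
\]
If $p+d/r<2$, both risks are of exact order $n^{-1/2}$. If $p+d/r>2$, neither parameter can be estimated uniformly at that rate. The same statements hold over $\Plin$ alone.
\end{theorem}

Retaining validity under arbitrary dependence therefore leaves the exponents unchanged. The gamma frailty kernel is constant in $s$ and smooth in $z$, so it lies in the root-$n$ range for every $d$. Outside that range, $\beta$ can be estimated faster than $\Lambda(\tau)$. It is shared by all time points, so it can be learned from a short initial period in which few events have yet influenced dropout.

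\section{Discussion}

Among regular intensities, linearity is exactly what allows a marginal analysis to be protected against event-dependent dropout without a censoring model. The kernel need not be parametric. A terminal event removes this possibility, because the intensity must fall to zero at death and the size of that fall would depend on the history.

The negative results concern uniform consistency. They use the freedom of the censoring distribution and the dependence to vary roughly with a continuous covariate. They do not apply if independent censoring is assumed to be free of the covariates, as for Kaplan--Meier weights, or to follow a regression model. For studies with mortality, Theorem~\ref{thm:term} shows that some additional restriction is needed.

The positive results are for time-fixed covariates, and the tuning depends on $p$, $r$ and $K$. The estimator is designed to attain the exponents; we have not studied its limit distribution or finite-sample performance. The factors $n^{o(1)}$ are not determined. In particular, at $p+d/r=2$ our bounds differ by a factor $\log n$.

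\appendix
\section{Appendix}

\subsection{Model conditions}\label{sec:cond}

The link $\G$ is infinitely differentiable on $[0,\infty)$, with $\G(0)=0$, $\G'>0$ and $\G(\infty)=\infty$. Fix $K>1$.
\begin{itemize}
\item[M1)] Model \eqref{eq:model} holds with $\|\beta\|\le K$. The function $\Lambda$ is the integral of a measurable rate with values in $[1/K,K]$. The density of $Z$ on $[0,1]^d$ has values in $[1/K,K]$.
\item[M2)] $C$ and $N^*$ are independent given $Z$, $P(C=\tau\mid Z)\ge1/K$, and $E\{N^*(t)^2\mid Z\}\le Kt$ for $t\le\tau$.
\item[M3)] $N^*$ has intensity \eqref{eq:lin} in a filtration that contains $Z$ at time zero and for which $C$ is a stopping time. Further, $a\ge1/K$, $0\le\kappa\le K$, and $P(C=\tau\mid Z,N^*)\ge1/K$ on $\{N^*(\tau)\le1\}$.
\item[M4)] The partial derivatives of $\kappa$ in $z$ up to order $r$ are continuous in $z$ and bounded by $K$. For all $0\le s_0<\cdots<s_k\le t\le\tau$,
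\[
\sum_{l=1}^k\sup_z|\kappa(t,s_l,z)-\kappa(t,s_{l-1},z)|^p\le K^p .
\]
\end{itemize}
We use the version of $a$ given by \eqref{eq:a}. The symbol $\lesssim$ hides constants that do not depend on $n$, $T$ or $P$, and $\|\cdot\|_2$ is the $L^2(P)$ norm. By M1), the derivatives of $\lambda(t\mid z)$ in $z$ of any fixed order are uniformly bounded.

\subsection{Proof of Theorems \ref{thm:char}(b) and \ref{thm:term}}

\emph{A perturbation that preserves means.} Let $\omega$ be a history of recurrences before time $s$, and let $\emptyset$ be the empty history. Write $\omega^+$ for $\omega$ with an event added at $s$. The added event is a recurrence for Theorem~\ref{thm:char}, and the terminal event for Theorem~\ref{thm:term}. We claim that there are $0<s<t_*<\tau$, a history $\omega$ with distinct event times in $(0,s)$, and an intensity $f$ evaluated at time $t_*$, such that
\begin{equation}\label{eq:four}
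f(\omega^+)-f(\omega)-f(\emptyset^+)+f(\emptyset)\ne0 .
\end{equation}
For Theorem~\ref{thm:char}, suppose not. Continuity and induction on the number of events then give \eqref{eq:lin}, with $a(t)=\alpha(t\mid\emptyset)$ and $\kappa(t,s)=\alpha(t\mid s)-\alpha(t\mid\emptyset)$, a contradiction. For Theorem~\ref{thm:term}, both intensities vanish after the terminal event, so the left side is $f(\emptyset)-f(\omega)$. We take $f$ from $\alpha_1$ if $\alpha_1$ depends on the history, and from $\alpha_2$ otherwise.

Replace $s$ and the event times of $\omega$ by independent uniform variables on small disjoint intervals, so that \eqref{eq:four} keeps its sign. Regard the four histories as complete paths with no later events, and define the signed measure
\[
\nu=\eps\,E(\delta_{\omega^+}-\delta_\omega-\delta_{\emptyset^+}+\delta_\emptyset).
\]
It has total mass zero. Each event appears once with each sign, so $\int N^*(t)\,d\nu=0$ and $\int\I(D\le t)\,d\nu=0$ for all $t$. Also $\int f\,d\nu\ne0$.

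The measure $\nu$ has a bounded density in the event times and involves boundedly many events. On such paths the density of $Q$ is bounded away from zero, because it is a product of positive continuous intensities and the exponential of minus their integral. Hence $|\nu|\le Q/6$ for small $\eps>0$. Let $\varrho$ be the density of $\nu$ with respect to $Q$ when both are restricted to $[0,t_*]$. Then $|\varrho|\le1/6$, and $Q'=(1+\varrho)Q$ is a law on complete paths.

\emph{The mean changes.} The laws $Q$ and $Q'$ have the same marginal rates up to $t_*$. For $t>t_*$, their marginal rates for an event type with intensity $\alpha(t)$ differ by $E_Q\{\varrho\,\alpha(t)\}$. As $t\downarrow t_*$, $\alpha(t)\to\alpha(t_*)$ almost surely, and the family is bounded in $L^2$. For the type defining $f$, the difference thus tends to $\int f\,d\nu\ne0$.

If this type is the recurrence, the marginal means differ at some $t_0>t_*$. Otherwise $\alpha_1$ is free of the history, and $Q'(D\ge t)-Q(D\ge t)$ has a constant nonzero sign just after $t_*$. The marginal recurrence rates differ by $\alpha_1(t)$ times this quantity, so again the means differ at some $t_0$. Let $2\eps_0$ be the distance between the two corresponding values of $\Lambda(t_0)=\G^{-1}\{EN^*(t_0)\}$.

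\emph{Two explanations of the same data.} First let the path have law $Q$. At time $t_*$, retain the subject until $\tau$ with probability $(1+\varrho)/2$, and otherwise set $C=t_*$. This distribution is in $\mathcal D(Q)$. The observed path has subprobability law
\begin{equation}\label{eq:obs}
\tfrac12Q'\quad\text{on }\{C=\tau\},\qquad \tfrac12(Q-\nu)\big|_{[0,t_*]}\quad\text{on }\{C=t_*\}.
\end{equation}

Next put $Q_+=Q'+\nu$ and $Q_-=Q'-3\nu$. Both are probability laws between $Q/3$ and $2Q$, and both have the marginal mean and survival function of $Q'$. A subject with label $+$ has path law $Q_+$ and, independently, $C=\tau$ with probability $3/4$. A subject with label $-$ has path law $Q_-$ and, independently, $C=\tau$ with probability $1/4$. Otherwise $C=t_*$. We have
\[
\tfrac34Q_++\tfrac14Q_-=Q',\qquad \tfrac14Q_++\tfrac34Q_-=Q'-2\nu,
\]
and $Q'=Q+\nu$ on $[0,t_*]$. A label chosen by a fair coin therefore gives exactly \eqref{eq:obs}.

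Let $Z$ be uniform, divide $[0,1]^d$ into $k$ sets of equal volume, and assign a label to each set. For large $K$, every assignment defines a member of $\Pind$, or of $\Pind^\dagger$, with $\beta=0$ and the marginal mean of $Q'$. Indeed, regularity implies that the marginal rate of $Q$ is continuous and positive and that $E_QN^*(t)^2\lesssim t$. These bounds transfer to $Q_\pm$.

Draw the labels by independent fair coins. When $Z_1,\ldots,Z_n$ fall in different sets, the resulting mixture agrees with the law of the data under our member of $\mathcal D(Q)$. Their total variation distance is therefore at most $n^2/k$. Any estimator consequently has error at least $\eps_0$ with probability at least $(1-n^2/k)/2$ under one of these distributions. Let $k\to\infty$. We have treated $C$ as always observed, and hiding it after $D$ only reduces the data. \qed

\subsection{Proof of Theorems \ref{thm:upper} and \ref{thm:char}(a)}

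Write $n_h=nh^d$ and $b_n=\bar n^{-\gamma}$. For large $n$ we have $1/\bar n\le T$, and $q\gamma/r\ge\gamma+1$. Hence
\begin{equation}\label{eq:tune}
n_h\Delta\ge\log^2n,\qquad h^r+m^{-1/p}\lesssim b_n,\qquad h^q\lesssim Tb_n .
\end{equation}

\begin{lemma}\label{lem:dec}
Let $P\in\Pind\cup\Plin$. Outside an event of probability $\lesssim1/n$, we have $\widehat\mu(T\mid z)-\mu(T\mid z)=X(z)+V(z)$ for all $z$, where
\[
EX(z)^2\lesssim T/n_h,\qquad\|V(z)\|_2\lesssim T^2b_n,
\]
and $E\{X(z)X(z')\}=0$ when $z$ and $z'$ lie in different cubes.
\end{lemma}

\begin{proof}
Fix a cube and a point $z$ in it. Write $e(t)=\widehat\mu(t\mid z)-\mu(t\mid z)$ and $w_i=w_i(t,z)$. We use the following identity twice. Suppose that $de=d\zeta+\sum_je(I_j)\,dA_j$, where $A_j$ vanishes up to time $j\Delta$. Define $\phi=\phi_j$ on $I_j$ by backward recursion. Then
\begin{equation}\label{eq:adj}
\phi_j=1+\int_{(j\Delta,T]}\phi\,dA_j\qquad\text{implies}\qquad e(T)=\int_0^T\phi\,d\zeta .
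\end{equation}
Indeed, integrating $\phi$ against $de$ gives $\sum_j\phi_je(I_j)=\int\phi\,d\zeta+\sum_j(\phi_j-1)e(I_j)$.

\medskip\noindent\emph{Independent censoring.}
The set $R(t)$ always contains the subjects of the second half in the cube with $C=\tau$. By M1) and M2), their expected Gram matrix has smallest eigenvalue $\gtrsim n_h$. Apply Bernstein's inequality to its entries and to the number of subjects in the cube. Outside an event of probability $\lesssim1/n$, every cube contains $\lesssim n_h$ subjects, the Gram matrices of $R(t)$ are nonsingular, and $|w_i|\lesssim1/n_h$ at all times.

Condition on the first half of the sample and on $(Z_i,C_i)$ in the second half. This determines the exceptional event, on which we set $X=V=0$. It also fixes the weights and the $\widehat A_j$. The processes $M_i^*$ of the second half remain independent with mean zero. By \eqref{eq:muhat},
\[
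de=d\zeta_1+d\zeta_2+\sum_je(I_j)\,d\widehat A_j(t,z),
\]
where
\begin{align*}
d\zeta_1&=\sum_iw_i\Big\{dM_i^*(t)-\sum_jM_i^*(I_j)\,d\widehat A_j(t,Z_i)\Big\},\\
d\zeta_2&=\Big\{\sum_iw_i\lambda(t\mid Z_i)-\lambda(t\mid z)\Big\}dt
-\sum_j\Big\{\sum_iw_i\,\mu(I_j\mid Z_i)\,d\widehat A_j(t,Z_i)-\mu(I_j\mid z)\,d\widehat A_j(t,z)\Big\}.
\end{align*}
Replace $\lambda(t\mid\cdot)$ and $\mu(I_j\mid\cdot)$ by their Taylor polynomials of degree $q-1$ at $z$. The errors are $\lesssim h^q$ and $\lesssim\Delta h^q$. Each jump of $\widehat A_j(t,\cdot)$ is a polynomial of degree at most $q-1$, and the $w_i$ reproduce degree $2q-2$. All polynomial terms therefore cancel. The stability rule bounds the total variation of each $\widehat A_j$ by $L/2$, so $\zeta_2$ has total variation $\lesssim Th^q\lesssim T^2b_n$.

Apply \eqref{eq:adj} with $A_j=\widehat A_j(\cdot,z)$, and let $\Phi_l$ be the supremum of $|\phi|$ on $((l-1)T/L,T]$. The stability rule gives $\Phi_l\le1+\frac12\sum_{l'\ge l}\Phi_{l'}$, whence $|\phi|\le2^L$. Thus $V=\int\phi\,d\zeta_2$ satisfies the required bound.

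The term $X=\int\phi\,d\zeta_1$ is a sum, over the second-half subjects in the cube, of integrals against $dM_i^*$. The integrands are fixed by the conditioning and are $\lesssim1/n_h$. Its conditional mean is zero and, by M2), its conditional variance is $\lesssim T/n_h$. Different cubes are conditionally independent.

\medskip\noindent\emph{Linear intensity: the risk sets.}
Now let $P\in\Plin$. Since $\alpha(t)\lesssim1+N^*(t-)$, Gronwall's inequality applied to stopped versions of $\{1+N^*(t)\}^2$ gives $E\{\alpha(t)^2\mid Z\}\lesssim1$. Consequently $E\{N^*(I_j)^2\mid Z\}\lesssim\Delta$.

The sets $R(t)$ and $S_0(t)$ contain the subjects of their half and cube with $C=\tau$ and $N^*(\tau)=0$. For $t>j\Delta$, the set $S_j(t)$ contains those with $C=\tau$ whose only event in $[0,\tau]$ lies in $I_j$. By M3), these events have conditional probabilities $\gtrsim1$ and $\gtrsim\Delta$ given $Z$. The conditional probability of a first event in $I_j$ is $\lesssim\Delta$.

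Use Bernstein's inequality, \eqref{eq:tune}, and a union bound over the $\lesssim n$ pairs of bins and cubes. Outside an event of probability $\lesssim1/n$, the following hold at all times:
\begin{itemize}
\item each cube contains $\lesssim n_h$ subjects, and $|S_j(t)|\lesssim n_h\Delta$;
\item the Gram matrices of $R(t)$ and $S_0(t)$ have smallest eigenvalue $\gtrsim n_h$;
\item for completed bins, the Gram matrix of $S_j(t)$ has smallest eigenvalue $\gtrsim n_h\Delta$.
\end{itemize}
Let $\chi(t)$ be the predictable indicator that these bounds hold in our cube at time $t$. When $\chi(t)=1$,
\begin{equation}\label{eq:w}
|w_i|+|u_{0i}|\lesssim1/n_h,\qquad|u_{ji}|\lesssim1/(n_h\Delta),
\end{equation}
and each set of weights has a bounded absolute sum.

Consider one of the $L$ intervals in the stability rule. The expected number of first events in it, within a cube, is $\lesssim n_h/L$. The expected number of second events in it that follow a first event in $I_j$ is $\lesssim n_h\Delta/L$. These constants do not depend on $L$. By Bernstein's inequality and \eqref{eq:w}, all total variations in the rule are $\lesssim1/L$, outside a further event of probability $\lesssim1/n$. We fix $L$ so large that the rule is not triggered outside these events. In the rest of the proof, $\widehat A_j$ is given by \eqref{eq:Ahat}.

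\medskip\noindent\emph{Linear intensity: the error equation.}
The processes $M_i=N_i-\int Y_i\alpha_i\,dt$ are orthogonal square-integrable martingales in the joint filtration of the sample. For completed bins, put
\[
\kappa_j(t,y)=\kappa(t,j\Delta,y),\qquad \eps_j(t)=b_n+\sup_{s\in I_j,\,y}|\kappa(t,s,y)-\kappa_j(t,y)| .
\]
By M4) and H\"older's inequality,
\begin{equation}\label{eq:osc}
\Delta\sum_j\eps_j(t)\lesssim Tb_n+\Delta m^{1-1/p}\lesssim Tb_n .
\end{equation}
By \eqref{eq:a}, on the cube $a(t,\cdot)$ differs from a polynomial of degree $q-1$ by $\lesssim h^q+Th^r\lesssim Tb_n$.

Let $k_j(t,y)\,dt$ be the compensator of $d\widehat A_j(t,y)$. A subject in $S_0(t)$ has intensity $a(t,Z_i)$. A subject in $S_j(t)$ has intensity $a(t,Z_i)+\kappa(t,s,Z_i)$ for some $s\in I_j$. Polynomial reproduction therefore gives
\begin{equation}\label{eq:k}
\chi(t)\,|k_j(t,y)-\kappa_j(t,y)|\lesssim\eps_j(t)
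\end{equation}
for $y$ in the cube. From \eqref{eq:a} and \eqref{eq:muhat},
\begin{equation}\label{eq:err}
de=\Big\{\rho(t)+\sum_jk_j(t,z)e(I_j)\Big\}dt+\sum_iH_i(t)\,dM_i(t),
\end{equation}
where
\begin{align*}
\rho(t)={}&\sum_iw_i\,a(t,Z_i)-a(t,z)+\sum_iw_i\Big\{\int_0^{t-}\kappa(t,s,Z_i)\,dN_i(s)-\sum_jN_i(I_j)k_j(t,Z_i)\Big\}\\
&-\Big\{\int_0^t\kappa(t,s,z)\lambda(s\mid z)\,ds-\sum_j\mu(I_j\mid z)k_j(t,z)\Big\}.
\end{align*}
The predictable coefficients are $H_i=w_i$ in the second half of the sample and, in the first half,
\[
H_i(t)=\sum_j\Big[\{\mu(I_j\mid z)+e(I_j)\}(u_{ji}-u_{0i})(t,z)-\sum_lw_lN_l(I_j)(u_{ji}-u_{0i})(t,Z_l)\Big].
\]

Let $x_j=n_h^{-1}\sum_iN_i^*(I_j)$, summed over the second-half subjects in the cube. Then $Ex_j^2\lesssim\Delta^2+\Delta/n_h\lesssim\Delta^2$. For $t\in I_l$, \eqref{eq:w} and \eqref{eq:k} give
\[
\chi(t)|\rho(t)|\lesssim Tb_n+\sum_{j<l}(x_j+\Delta)\eps_j(t)+x_l+\Delta .
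\]
The last two terms come from the incomplete bin. Since $\Delta\lesssim Tb_n$, \eqref{eq:osc} yields $\|\chi(t)\rho(t)\|_2\lesssim Tb_n$.

\medskip\noindent\emph{Linear intensity: solving the equation.}
Define $\tilde e$ bin by bin, starting at zero, by
\begin{equation}\label{eq:aux}
d\tilde e=\sum_j\kappa_j(t,z)\tilde e(I_j)\,dt+\tilde\rho(t)\,dt+\chi(t)\sum_i\tilde H_i(t)\,dM_i(t).
\end{equation}
Here $\tilde H_i$ is $H_i$ with $\tilde e$ in place of $e$, and
\[
\tilde\rho(t)=\chi(t)\Big[\rho(t)+\sum_j\{k_j(t,z)-\kappa_j(t,z)\}\tilde e(I_j)\Big].
\]
By \eqref{eq:err}, $\tilde e=e$ outside the exceptional events.

Put $\Gamma_j=E\tilde e(I_j)^2/\Delta^2$ and $y_j=|\tilde e(I_j)|+x_j+\Delta$. When $\chi(t)=1$, we have $|\tilde H_i|\lesssim y_j/(n_h\Delta)$ on $S_j(t)$ and $|\tilde H_i|\lesssim\sum_jy_j/n_h$ on $S_0(t)$. Intensities are bounded on these sets, and $(\sum_jy_j)^2\le(\tau/\Delta)\sum_jy_j^2$. For $t\in I_l$ it follows that
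\begin{equation}\label{eq:qv}
E\Big\{\chi\sum_i\tilde H_i^2Y_i\alpha_i\Big\}\lesssim\frac1{n_h}+\frac1{n_h\Delta}\sum_{j<l}Ey_j^2\lesssim\frac1{n_h}\Big(1+\Delta\sum_{j<l}\Gamma_j\Big).
\end{equation}
The drift in \eqref{eq:aux} has second moment $\lesssim1+\Delta\sum_{j<l}\Gamma_j$. Integrating over $I_l$ gives
\[
\Gamma_l\lesssim\Big(1+\frac1{n_h\Delta}\Big)\Big(1+\Delta\sum_{j<l}\Gamma_j\Big).
\]
The discrete Gronwall inequality shows that $\Gamma_l\lesssim1$. Thus $\|\tilde e(I_j)\|_2\lesssim\Delta$, and \eqref{eq:osc} and \eqref{eq:k} give $\|\tilde\rho(t)\|_2\lesssim Tb_n$.

Apply \eqref{eq:adj} to \eqref{eq:aux} with $dA_j=\kappa_j(t,z)\,dt$. Now $\phi$ is deterministic and bounded by $e^{K\tau}$. We obtain $\tilde e(T)=X+V$, with
\[
X=\sum_i\int_0^T\phi\chi\tilde H_i\,dM_i,\qquad V=\int_0^T\phi\tilde\rho\,dt .
\]
Hence $\|V\|_2\lesssim T^2b_n$, and $EX^2\lesssim T/n_h$ by \eqref{eq:qv}. Different cubes involve different subjects, so their martingales are orthogonal.
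\end{proof}

There are $h^{-d}$ cubes of volume $h^d$. Lemma~\ref{lem:dec} therefore gives
\[
E\Big\|\frac1T\int\tilde z\{X(z)+V(z)\}\,dz\Big\|\lesssim(nT)^{-1/2}+Tb_n .
\]
Consider the map $(x,b)\mapsto T^{-1}\int\tilde z\,\G(Te^{x+b^\top z})\,dz$. Its Jacobian is
\[
\int\tilde z\tilde z^\top e^{x+b^\top z}\G'(Te^{x+b^\top z})\,dz,
\]
which is positive definite uniformly in $T$ and over the convex set used in \eqref{eq:md}. The map thus has a uniformly Lipschitz inverse on its image. The true value $(\log\{\Lambda(T)/T\},\beta)$ belongs to that set. So the error of the minimizer is bounded by a constant times $\|T^{-1}\int\tilde z\{\widehat\mu(T\mid z)-\mu(T\mid z)\}\,dz\|$. On the exceptional event the loss is bounded, and contributes $\lesssim1/n$. This proves Theorem~\ref{thm:upper}.

For Theorem~\ref{thm:char}(a), let $Q$ be regular and linear. Then $a$ is positive and continuous, and $\kappa$ is continuous. Also $\kappa\ge0$, since otherwise sufficiently many events would make the intensity negative. For large $K$, all members of $\mathcal D(Q)$ satisfy M1) and M3), with a kernel free of $z$. Bounded $p$-variation was used only in \eqref{eq:osc}. That inequality now holds with $b_n$ increased by the modulus of continuity of $\kappa$ at $\Delta$, which tends to zero. Taking $T=t$ and any fixed $p$ and $r$ proves the claim. \qed

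\subsection{Proof of Theorem \ref{thm:minimax}}

The upper bounds follow from Theorem~\ref{thm:upper}. Take $T=\tau$, except for $\beta$ when $\gamma<1/2$, where we take $T=n^{-(1-2\gamma)/(3-2\gamma)}$. Two-point comparisons of uncensored Poisson processes give lower bounds of order $n^{-1/2}$ over $\Plin$. It remains to prove the lower bounds over $\Plin$ for $\gamma<1/2$.

The alternatives must satisfy \eqref{eq:model} exactly, so the integral of the random kernel must be nonrandom. The next lemma provides suitable priors.

\begin{lemma}\label{lem:prior}
Let $J\ge1$ and $\ell=J+1$. Let $\mathcal A$ be the space of polynomials $f(g,v)$ on $\mathbb R^\ell\times\mathbb R^\ell$, of total degree at most $J$ in $g$ and at most $J$ in $v$, such that for each $l$, $f$ does not depend on $v_l$ when $g_l=0$. There are $\sigma>0$ and probability laws $\Pi_0,\Pi_1$ on $[1/2,1]^\ell\times[0,1]^\ell$ that give the same expectation to every $f\in\mathcal A$, and under which $\ell^{-1}\sum_lv_l$ equals $1/2$ and $1/2+\sigma$, respectively.
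\end{lemma}

\begin{proof}
Let $\Pi_0$ be uniform on $[1/2,1]^\ell\times\{v\in[1/4,3/4]^\ell:\sum_lv_l=\ell/2\}$. Suppose that $f\in\mathcal A$ vanishes there. Then it vanishes for all $g$ and all $v$ with $\sum_lv_l=\ell/2$. When $g_l=0$ we may change $v_l$ freely, so $f$ then vanishes for all $v$. Thus $g_1\cdots g_\ell$ divides $f$, and $\ell>J$ forces $f=0$. The Gram matrix of a basis of $\mathcal A$ under $\Pi_0$ is therefore nonsingular.

Let $\Pi^\sigma$ be $\Pi_0$ with every $v_l$ shifted by $\sigma$. For small $\sigma$ its Gram matrix is also nonsingular. Hence there is a unique $f_\sigma\in\mathcal A$ with $\int f(1+f_\sigma)\,d\Pi^\sigma=\int f\,d\Pi_0$ for all $f\in\mathcal A$. The coefficients of $f_\sigma$ tend to zero with $\sigma$, and $\mathcal A$ contains the constants. So $\Pi_1=(1+f_\sigma)\Pi^\sigma$ is a probability law for small $\sigma>0$.
\end{proof}

\noindent\emph{Construction.}
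Fix $\eps>0$ so small that $\gamma'=(1+\eps)\gamma<1/2$ and $(1+\eps)(1-p\gamma)<1$. Fix $J$ with $(J+1)\eps>1+\eps$ and $(J+1)\gamma>1$. Constants may now depend on $\eps$ and $J$. Let $n^{-1/3}\lesssim T\le\tau/2$, and redefine
\[
W=(nT)^{1+\eps},\qquad m=\lceil W^{p\gamma}\rceil,\qquad h=1/\lceil W^{\gamma/r}\rceil,\qquad\eta=\eta_0W^{-\gamma},\qquad\delta=2^{-d}\sigma\eta T,
\]
where $\eta_0>0$ is a small constant. Then $mh^{-d}\asymp W$.

Take a smooth $\psi\ge0$ with compact support in $(-1,1)^d$ whose integer translates sum to one. The functions $\psi_k(z)=\psi(z/h-k)$, $k\in\{0,\ldots,1/h\}^d$, sum to one on $[0,1]^d$. Group the indices into $2^d$ classes by the parities of their coordinates. Within a class, the supports are disjoint.

Divide $(0,T]$ into $2^d$ equal parts, one for each class, and each part into $m$ equal intervals. A \emph{block} is the product of one such interval and the support of a $\psi_k$ in the corresponding class. The blocks are disjoint, and there are $\lesssim W$ of them. Divide each block into $\ell$ cells of equal length in time.

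Under hypothesis $\iota\in\{0,1\}$, draw $(g,v)$ from $\Pi_\iota$ independently for each block. On its $l$th cell put $g(s,z)=g_l$ and $v(s,z)=v_l\psi_k(z)$. Outside the blocks put $g=1$ and $v=0$. For every draw and every $z$,
\begin{equation}\label{eq:sum}
\int_0^Tv(s,z)\,ds=2^{-d}T(1/2+\iota\sigma).
\end{equation}

Let $F(t,z)$ be a function that is bounded by one together with its derivatives in $z$ up to order $r$. Let $Z$ be uniform, and set
\begin{align*}
\kappa(t,s,z)&=\eta\{1+F(t,z)v(s,z)\}\I(s\le T<t),\\
a(t,z)&=1-\eta T\{1+2^{-d-1}F(t,z)\}\I(t>T).
\end{align*}
By \eqref{eq:sum}, the marginal rate is $1+\iota\delta F(t,z)\I(t>T)$. The derivatives of $\kappa$ in $z$ are $\lesssim\eta h^{-r}\lesssim\eta_0$, and its $p$-variation is $\lesssim\eta m^{1/p}\lesssim\eta_0$. Thus M4) holds for small $\eta_0$.

Call an event at time $s\le T$ \emph{early}. Each early event is independently marked as tolerated with probability $g(s,Z)$. The subject stays until $\tau$ if all early events are tolerated, and otherwise leaves at $T$. Condition M3) holds for large $n$ when $K\ge2$.

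\medskip\noindent\emph{The two mixtures are close.}
Early events form a unit Poisson process. Later events are the superposition of a background Poisson process with rate $a$ and, for each early event, a Poisson process with rate $\kappa$. Generate the latter from candidate points with rate $2\eta$ on $(T,\tau]$, keeping each with probability $(1+Fv)/2$.

Reveal all covariates, early events, background events and candidates, together with the early event to which each candidate belongs. Their joint law does not involve $(g,v)$ or $\iota$. Also reveal all tolerance marks and, for tolerated events only, which candidates were kept. The observed data are a function of this information.

Given the first group of variables, the marks and keep indicators are independent between blocks. In one block, the probability of a pattern given $(g,v)$ is a product over its early events. An event in cell $l$ contributes either $1-g_l$, or $g_l$ times one factor affine in $v_l$ for each of its candidates. If the block has at most $J$ early events and at most $J$ candidates, this product belongs to $\mathcal A$. Its expectation is then the same under both hypotheses.

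The total variation distance between the two mixtures is therefore at most the probability that some block exceeds one of these limits. By the choice of $\eps$, $nh^d$ grows at least as a positive power of $n$. With probability tending to one, the support of every $\psi_k$ thus contains $\lesssim nh^d$ subjects. Given such covariates, the number of early events in a block is Poisson with mean $\lesssim nTh^d/m\lesssim(nT)^{-\eps}$. Given at most $J$ early events, the number of candidates is Poisson with mean $\lesssim W^{-\gamma}$. The distance is hence
\[
\lesssim W\big\{(nT)^{-\eps(J+1)}+W^{-\gamma(J+1)}\big\}+o(1)\longrightarrow0 .
\]

\medskip\noindent\emph{The cumulative baseline.}
Take $T=\tau/2$ and $F=1$. For large $K$, every distribution in both mixtures satisfies M1) with $\beta=0$ and $\Lambda(\tau)=\G^{-1}(\tau+\iota\delta\tau/2)$. The two values differ by a quantity of order $\delta\asymp n^{-\gamma'}$. Le Cam's inequality for two mixtures gives $\mathcal R_n(\Lambda)\gtrsim n^{-\gamma'}$.

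\medskip\noindent\emph{The regression coefficient.}
Take $T=c_1n^{-(1-2\gamma')/(3-2\gamma')}$ with a small constant $c_1$. Then
\[
\delta\asymp n^{-1/(3-2\gamma')},\qquad nT\delta^2=(2^{-d}\sigma\eta_0)^2c_1^{3-2\gamma'},\qquad n\delta^4\to0 .
\]
Let $\lambda_1(t\mid z)$ be the marginal rate in \eqref{eq:model} for $\Lambda=\G^{-1}$ and $\beta=(c_2\delta,0,\ldots,0)^\top$. At $\beta=0$ this rate is one. Hence $F=(\lambda_1-1)/\delta$ satisfies the required bounds for a small constant $c_2>0$. Hypothesis 0 satisfies M1) with $\beta=0$. Hypothesis 1 has marginal rate $\lambda_1$ after $T$, but rate one before $T$.

Under hypothesis 1, keep $\kappa$ and the dropout rule, and replace $a$ by
\[
a'(t,z)=\begin{cases}\lambda_1(t\mid z),&t\le T,\\[0.5ex]
a(t,z)-\delta\int_0^T\kappa(t,s,z)F(s,z)\,ds,&t>T.\end{cases}
\]
The marginal rate is now $\lambda_1$ throughout, so these distributions belong to $\Plin$. We have $|a'-a|\le\delta$ up to $T$, and $|a'-a|\le2\eta T\delta\lesssim\delta^2$ afterwards.

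The Kullback--Leibler divergence between counting processes with intensities $\alpha$ and $\alpha'$ is at most $E\int(\alpha-\alpha')^2/\alpha'\,dt$. Here both intensities exceed $1/2$ for large $n$. For every draw of the prior, the divergence caused by the replacement in a sample of size $n$ is therefore $\lesssim nT\delta^2+n\delta^4$. By Pinsker's inequality and convexity, the two final mixtures are within total variation distance $1/2$ if $c_1$ is small and $n$ is large. Their values of $\beta$ differ by $c_2\delta$, so $\mathcal R_n(\beta)\gtrsim n^{-1/(3-2\gamma')}$.

Both lower bounds use only members of $\Plin$. Letting $\eps\downarrow0$ completes the proof. \qed

\section*{References}
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}
\small
\item Aalen, O. O. and Gunnes, N. (2010). A dynamic approach for reconstructing missing longitudinal data using the linear increments model. \emph{Biostatistics} 11, 453--472.
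\item Aronow, P. M. and Lopatto, P. (2026). Nearly-minimax variance estimation under rough random design. arXiv:2607.13170.
\item Baer, B. R., Bui, T., Mork, D., Strawderman, R. L. and Ertefaie, A. (2023). Causal inference for the expected number of recurrent events in the presence of a terminal event. arXiv:2306.16571.
\item Bellach, A. and Kosorok, M. R. (2026). Pseudo-likelihood regression for the marginal rate of recurrent events with a competing terminal event. arXiv:2605.25934.
\item Cook, R. J. and Lawless, J. F. (1997). Marginal analysis of recurrent events and a terminating event. \emph{Statist. Med.} 16, 911--924.
\item Cook, R. J., Lawless, J. F., Lakhal-Chaieb, L. and Lee, K.-A. (2009). Robust estimation of mean functions and treatment effects for recurrent events under event-dependent censoring and termination. \emph{J. Am. Statist. Assoc.} 104, 60--75.
\item Cortese, G. and Scheike, T. H. (2026). Efficient estimation of regression models for recurrent events in presence of terminal events. arXiv:2611.06431.
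\item Datta, S. and Satten, G. A. (2001). Validity of the Aalen--Johansen estimators of stage occupation probabilities and Nelson--Aalen estimators of integrated transition hazards for non-Markov models. \emph{Statist. Probab. Lett.} 55, 403--411.
\item Diggle, P., Farewell, D. and Henderson, R. (2007). Analysis of longitudinal data with drop-out: objectives, assumptions and a proposal. \emph{J. R. Statist. Soc.} C 56, 499--550.
\item Ghosh, D. and Lin, D. Y. (2000). Nonparametric analysis of recurrent events and death. \emph{Biometrics} 56, 554--562.
\item Ghosh, D. and Lin, D. Y. (2002). Marginal regression models for recurrent and terminal events. \emph{Statist. Sinica} 12, 663--688.
\item Gourieroux, C., Monfort, A. and Trognon, A. (1984). Pseudo maximum likelihood methods: theory. \emph{Econometrica} 52, 681--700.
\item Hawkes, A. G. (1971). Spectra of some self-exciting and mutually exciting point processes. \emph{Biometrika} 58, 83--90.
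\item Johnson, N. L. (1957). Uniqueness of a result in the theory of accident proneness. \emph{Biometrika} 44, 530--531.
\item Lawless, J. F. and Nadeau, C. (1995). Some simple robust methods for the analysis of recurrent events. \emph{Technometrics} 37, 158--168.
\item Lepski, O., Nemirovski, A. and Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. \emph{Probab. Theory Relat. Fields} 113, 221--253.
\item Liang, K.-Y. and Zeger, S. L. (1986). Longitudinal data analysis using generalized linear models. \emph{Biometrika} 73, 13--22.
\item Lin, D. Y., Wei, L. J., Yang, I. and Ying, Z. (2000). Semiparametric regression for the mean and rate functions of recurrent events. \emph{J. R. Statist. Soc.} B 62, 711--730.
\item Miloslavsky, M., Kele\c{s}, S., van der Laan, M. J. and Butler, S. (2004). Recurrent events analysis in the presence of time-dependent covariates and dependent censoring. \emph{J. R. Statist. Soc.} B 66, 239--257.
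\item Newey, W. K. and Robins, J. M. (2018). Cross-fitting and fast remainder rates for semiparametric estimation. arXiv:1801.09138.
\item Robins, J. M. and Ritov, Y. (1997). Toward a curse of dimensionality appropriate (CODA) asymptotic theory for semi-parametric models. \emph{Statist. Med.} 16, 285--319.
\item Robins, J., Tchetgen Tchetgen, E., Li, L. and van der Vaart, A. (2009). Semiparametric minimax rates. \emph{Electron. J. Statist.} 3, 1305--1321.
\item Zeng, D. and Lin, D. Y. (2006). Efficient estimation of semiparametric transformation models for counting processes. \emph{Biometrika} 93, 627--640.
\end{list}

\end{document}
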